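# A tight noncrossing bound for minimum k- and (k+1)-partitions of a submodular function for large k

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of a minimum $k$-partition of a submodular function survives in a minimum $(k+1)$-partition. A part is noncrossing with a partition if it lies inside one of its parts. Earlier results guarantee one, two and two noncrossing parts for $k=2,3,4$. We show that for all sufficiently large $k$, every minimum $k$-partition has six parts that are noncrossing with a single minimum $(k+1)$-partition, and that six cannot be replaced by seven for any $k$. For minimum cuts in graphs and hypergraphs with nonnegative weights, the exact guarantee is $\lceil k/2\rceil$ for every $k\ge2$. The main tool is a structure theorem for all $k\neq\ell$: the intersection graph of a minimum $k$-partition and a suitable minimum $\ell$-partition becomes a forest after deleting $O((k+\ell)^{3/4}\log(k+\ell))$ vertices.

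**Keywords** Submodular function · Minimum $k$-partition · Uncrossing · Hypergraph $k$-cut

**Mathematics Subject Classification** 90C27

## 1 Introduction

Let $V$ be a finite set and let $f:2^V\to\mathbb R$ be *submodular*, that is, $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. A *$k$-partition* $\mathscr P$ divides $V$ into $k$ nonempty parts, and its value $f(\mathscr P)$ is the sum of $f$ over the parts. Minimum $k$-cuts in graphs and hypergraphs are special cases of minimum $k$-partitions. A set is *noncrossing* with a partition if it is contained in one of its parts, and *crosses* the partition otherwise.

Several exact algorithms rest on the fact that parts of an optimal $k$-partition are noncrossing with an optimal $(k+1)$-partition, and can therefore be contracted. Under conditions on the sizes of the parts, Okumoto, Fukunaga and Nagamochi [7] found one such part for $k=2$; see also Guinez and Queyranne [2]. Hirayama, Liu, Makino, Shi and Xu [3] found two for $k=3$. They called $\mathscr X$ *compatible* with $\mathscr Y$ if at most one part of $\mathscr X$ crosses $\mathscr Y$, and gave a graph in which compatibility fails for $k=4$. Liu, Shi and Xu [5] recently showed that, under similar size conditions, the intersection pattern of this graph is the only obstruction for $k=4$. That pattern still has two noncrossing parts.

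These proofs are case analyses for a single $k$. For general $k$, Narayanan's principal partition sequence [6] consists of minimum partitions that refine one another, but it may skip most values of $k$. We know of no earlier result that guarantees even one noncrossing part when $k\ge5$.

We ask how much compatibility remains as $k$ grows. Let $\kappa(k)$ be the largest integer with the following property. For every submodular function on more than $k$ elements and every minimum $k$-partition $\mathscr X$, there is a minimum $(k+1)$-partition with which at least $\kappa(k)$ parts of $\mathscr X$ are noncrossing. The values $1,2,2$ suggest $\kappa(k)=\lceil k/2\rceil$. This turns out to be correct for hypergraphs and far from correct in general.

**Our results** We prove the following.

1. $\kappa(k)=6$ for all sufficiently large $k$, and $\kappa(k)\le\min\{\lceil k/2\rceil,6\}$ for every $k\ge2$.
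2. For all $k\ne\ell$, every minimum $k$-partition and a suitable minimum $\ell$-partition have an intersection graph that becomes a forest after deleting $O((k+\ell)^{3/4}\log(k+\ell))$ vertices.
3. For graphs and hypergraphs with nonnegative weights, the analogue of $\kappa(k)$ equals $\lceil k/2\rceil$ for every $k\ge2$. Moreover, for $\ell>k$, every minimum $k$-cut and a suitable minimum $\ell$-cut are almost compatible in one direction: all but $O(\sqrt\ell)$ parts of one of them are noncrossing with the other.

The results are structural, and we do not derive a new algorithm from them. The threshold on $k$ in the first result is very large, and we do not compute it.

Section 2 reduces uncrossing to a counting function on a graph. Section 3 states the theorems and gives the extremal examples. Sections 4 and 5 prove the second and first results, and Section 6 treats hypergraphs. Section 7 lists what remains open.

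## 2 Preliminaries

Let $\mathscr X$ be a $k$-partition and $\mathscr Y$ an $\ell$-partition, with $k\ne\ell$. The pair is *rigid* if, for some submodular function, $\mathscr X$ is the unique minimum $k$-partition and $\mathscr Y$ is the unique minimum $\ell$-partition.

A *hypergraph function* has the form $f(S)=\sum_e w_e[h_e\in S,\ e\not\subseteq S]$. Here $w_e\ge0$, $h_e$ is a fixed element of the hyperedge $e$, and brackets denote indicators. Such a function is submodular, and its value on a partition is the weight of the hyperedges cut.

**Lemma 2.1** *Let $\mathscr X$ be a minimum $k$-partition of a submodular function $f$, and let $\ell\le|V|$ with $\ell\neq k$. Then $f$ has a minimum $\ell$-partition $\mathscr Y$ such that $(\mathscr X,\mathscr Y)$ is rigid. If $f$ is a hypergraph function, then a hypergraph function witnesses the rigidity.*

*Proof* Let $g_{\mathscr P}$ be the hypergraph function of the graph that has a clique on each part of $\mathscr P$. Among partitions with $|\mathscr P|$ parts, it vanishes only on $\mathscr P$. Let $\mathscr Y$ be a minimum $\ell$-partition of $f+\varepsilon g_{\mathscr X}$, and use $f+\varepsilon g_{\mathscr X}+\varepsilon'g_{\mathscr Y}$ with $0<\varepsilon'\ll\varepsilon\ll1$. □

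As in [5], the *configuration graph* $G$ is the bipartite graph whose vertex set $\Omega$ is the disjoint union of $\mathscr X$ (the *rows*) and $\mathscr Y$ (the *columns*). A row $x$ and a column $y$ are adjacent if the *cell* $x\cap y$ is nonempty. There are no isolated vertices, and a vertex is a leaf exactly when it is noncrossing with the other partition. The other vertices are *inner*. We write $s=k+\ell$.

For $A\subseteq\Omega$, let $\bar A=\Omega\setminus A$, and let $c(A)$ be the number of components of $G[A]$. Define

$$\psi(A)=|A|-c(A)+c(\bar A).$$

Then $\psi(A)+\psi(\bar A)=s$ and $\psi(\mathscr X)=\ell$. For $v\notin A$, the *step* of $v$ is

$$\psi(A+v)-\psi(A)=a+b-1,\tag{1}$$

where $a$ and $b$ count the components of $G[A]$ and of $G[\bar A-v]$ that contain a neighbor of $v$. A step lies between $0$ and $\deg(v)-1$.

The next lemma is [5, Lemma 2.2] applied to each component. It contains the exchanges of [3].

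**Lemma 2.2** *For every $A\subseteq\Omega$ there are partitions $P(A)$ and $P(\bar A)$ of $V$, with $\psi(A)$ and $\psi(\bar A)$ parts, such that*

$$f(P(A))+f(P(\bar A))\le f(\mathscr X)+f(\mathscr Y)$$

*for every submodular $f$. Each vertex of $\bar A$ is noncrossing with $P(A)$, and each vertex of $A$ is noncrossing with $P(\bar A)$.*

*Proof* Start with each vertex of $A$ as its own cluster, and repeatedly merge two adjacent clusters, in any order. Represent a cluster by the union of its vertices. At each merge, apply submodularity to the two unions, and set their intersection aside as a *piece*. This piece consists of the cells on the edges between the two clusters, so it is nonempty.

We end with the unions of the components of $G[A]$ and with $|A|-c(A)$ pieces. The pieces partition the union of the cells with both ends in $A$. Do the same for $\bar A$. Let $P(A)$ consist of the pieces of $A$ and the unions of the components of $G[\bar A]$, and define $P(\bar A)$ symmetrically. □

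Call $A$ *standard* if its inner vertices are exactly the inner rows, or exactly the inner columns.

**Corollary 2.1** *If $(\mathscr X,\mathscr Y)$ is rigid and $\psi(A)\in\{k,\ell\}$, then $A$ is standard.*

*Proof* After complementing, assume $\psi(A)=\ell$. Uniqueness gives $P(A)=\mathscr Y$ and $P(\bar A)=\mathscr X$. Hence $\bar A$ contains no inner row, and $A$ contains no inner column. □

## 3 Noncrossing parts of minimum k-partitions

Our main theorem is the following.

**Theorem 3.1** *For every $k\ge2$ we have $\kappa(k)\le\min\{\lceil k/2\rceil,6\}$. For all sufficiently large $k$ we have $\kappa(k)=6$.*

The lower bound depends on a restriction that holds for all $k\ne\ell$. By Lemma 2.1, it applies to any minimum $k$-partition and a suitable minimum $\ell$-partition.

**Theorem 3.2** *The configuration graph of a rigid pair has $O(s^{3/4})$ vertex-disjoint cycles. Consequently, it becomes a forest after deleting $O(s^{3/4}\log s)$ vertices. The implied constants are absolute.*

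Hypergraphs behave differently.

**Theorem 3.3** *Let $2\le k<\ell\le|V|$, and let $\mathscr X$ be a minimum $k$-partition of a hypergraph function. There is a minimum $\ell$-partition $\mathscr Y$ with the following property. If $q$ parts of $\mathscr X$ cross $\mathscr Y$ and $m$ parts of $\mathscr Y$ cross $\mathscr X$, then*

$$2q+m\le\ell\qquad\text{and}\qquad qm<7(k+\ell).$$

*If $\ell=k+1$, then at least $\lceil k/2\rceil$ parts of $\mathscr X$ are noncrossing with $\mathscr Y$. This number is best possible for every $k$, even in graphs.*

In particular, a minimum $k$-cut has a part that is noncrossing with some minimum $\ell$-cut whenever $k<\ell<2k$. This fails for every $\ell\ge2k$: take $k$ disjoint paths, each with at least two vertices, and with $\ell$ vertices in total.

The rest of this section proves the upper bounds.

### 3.1 Graphs with ⌈k/2⌉ noncrossing parts

We extend the configuration of [3, Sect. 7]. Let $k$ be even. Take a clique on $k$ vertices with edge weights $3/k$. At each of $k/2$ of its vertices, attach a triangle with unit weights and two new vertices. Call the clique and the triangles *blocks*.

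Splitting the clique into $j+1$ classes costs at least $\frac3k\cdot\frac{j(2k-1-j)}2$. Splitting a triangle into two or three classes costs $2$ or $3$. So a block split into $j+1$ classes costs at least $3j/2$, with equality exactly when it is uncut or completely cut.

The graph is connected, so in an $r$-partition the numbers $j$ sum to at least $r-1$. Hence every $r$-partition costs at least $3(r-1)/2$. A completely cut clique contributes the odd number $k-1$ to the sum, and a completely cut triangle contributes $2$. Thus for $r=k$, equality holds only when just the clique is cut. For $r=k+1$, it holds only when just the triangles are cut, and all of them are.

These are therefore the unique minimum partitions, and exactly $k/2$ parts of the first are noncrossing with the second. For odd $k$, add an isolated vertex to the graph for $k-1$. The same argument, with $r-2$ in place of $r-1$, gives exactly $\lceil k/2\rceil$ noncrossing parts.

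### 3.2 Submodular functions with six noncrossing parts

**Proposition 3.1** *For every $k\ge8$ there is a rigid pair with $\ell=k+1$ that has exactly six leaf rows.*

*Proof* Let $t=k-6$. The ground set consists of elements $c_{ij}$ for $1\le i\le t$ and $1\le j\le3$, three two-element sets $L_1,L_2,L_3$, and a set $U$ of $k-2$ elements. Put

$$X_1=\{c_{11},c_{12},c_{13}\}\cup U,\qquad X_i=\{c_{i1},c_{i2},c_{i3}\}\ \ (i\ge2),\qquad Y_j=\{c_{1j},\dots,c_{tj}\}\cup L_j.$$

Let $\mathscr X$ consist of the $X_i$ and the six singletons from the $L_j$. Let $\mathscr Y$ consist of the $Y_j$ and the singletons from $U$. Only the six singletons of $\mathscr X$ are noncrossing with $\mathscr Y$.

Let $\varepsilon=1/t$ and $\theta=2-\varepsilon(t-\frac32)>0$, and let $M$ be large. The function

$$\begin{aligned}f_0(S)={}&[S\not\subseteq X_1]-\theta[X_1\subseteq S]-\varepsilon\sum_{i\ge2}[X_i\subseteq S]-\sum_j[Y_j\subseteq S]\\&+M\big([S\cap U\ne\emptyset]-[X_1\subseteq S]\big)+M\sum_j\big([S\cap L_j\ne\emptyset]-[Y_j\subseteq S]\big)\end{aligned}$$

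is a sum of submodular functions. Obtain $f$ by lowering the value of every singleton from $U\cup L_1\cup L_2\cup L_3$ to $1$, and then lowering $f(\emptyset)$ sufficiently. In the inequality for two incomparable intersecting sets, a singleton can occur only as the intersection. The choice of $f(\emptyset)$ takes care of disjoint sets. Hence $f$ is submodular.

Call a set *intact* in $\mathscr P$ if it is noncrossing with $\mathscr P$. Since $M$ is large, we need only consider partitions with two properties:

- either $X_1$ is intact or $U$ is split into singleton parts;
- for each $j$, either $Y_j$ is intact or $L_j$ is split into singleton parts.

For these partitions, $f(\mathscr P)=|\mathscr P|-g(\mathscr P)$, where

$$g(\mathscr P)=a+b+\theta[X_1\text{ intact}]+\varepsilon d.$$

Here $a$ counts the parts inside $X_1$ other than singletons from $U$, $b$ counts the intact $Y_j$, and $d$ counts the intact $X_i$ with $i\ge2$. Let $|\mathscr P|\in\{k,k+1\}$.

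*Case 1: $X_1$ is intact.* If $b\ge2$, one part misses at most $t+1$ elements, so $|\mathscr P|<k$. If $b=1$, then $a=0$. Hence $a+b\le1$.

Suppose $d=t-1$. If $b=1$, there are at most five parts. So $b=0$, and $|\mathscr P|\ge k$ forces $\mathscr P=\mathscr X$. Therefore $g(\mathscr X)=3+\varepsilon/2$, and every other partition in this case has $g\le1+\theta+\varepsilon(t-2)=3-\varepsilon/2$.

*Case 2: $X_1$ is not intact.* Then $V\setminus U$ is divided into two or three parts. If $b=3$, then $a=d=0$ and $g=3$. The only such $(k+1)$-partition is $\mathscr Y$. Otherwise, the parts of $V\setminus U$ are the two singletons from some $L_j$ and the remainder, and $g=2+\varepsilon(t-1)<3$.

Thus $\mathscr X$ and $\mathscr Y$ are the unique minima. □

Together with Sect. 3.1, this proves the upper bound in Theorem 3.1.

Size conditions like those in [3, 5] do not help. Give each element many copies, evaluate $f$ on the original elements, and add a heavy clique on each element together with its copies. This makes all parts of a rigid pair large without changing its configuration graph.

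## 4 Proof of Theorem 3.2

Fix a rigid pair and a function $f$ that witnesses it. Corollary 2.1 applies only when $\psi$ takes exactly the value $k$ or $\ell$. The first lemma shows that cycles can correct a near miss, if we uncross many copies of the pair together.

**Lemma 4.1** *Let $D\ge1$ and $0\le\alpha,\alpha'\le D$ be integers. There are no sets $A,A'$ with $\psi(A)=\ell-\alpha$ and $\psi(A')=\ell+\alpha'$ such that both $G[A\cap A']$ and $G[\bar A\cap\bar A']$ contain $D$ disjoint cycles.*

*Proof* Suppose there are. A cycle contains an inner row and an inner column, so neither set is standard. Hence $\alpha,\alpha'\ge1$. In Lemma 2.2, begin by merging each of the given cycles into its own cluster.

Consider one cycle in $A\cap A'$, with adjacent vertices $u,v$. Merge its other vertices first, and call their union $Q$. The sets $U=u\cap Q$, $W=v\cap Q$ and $E=u\cap v$ are nonempty and disjoint. Absorbing $u$ and then $v$ produces the pieces $U$ and $W\cup E$. The opposite order produces $W$ and $U\cup E$. Submodularity gives

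$$f(U)+f(W\cup E)+f(W)+f(U\cup E)\ \ge\ \big(f(U)+f(W)+f(E)\big)+f(U\cup W\cup E).$$

Suppose two partitions use opposite orders on this cycle. We may replace these pieces by $U,W,E$ in one partition and by $U\cup W\cup E$ in the other. This *transfers* one part without increasing the total value. The same holds for cycles in $\bar A\cap\bar A'$.

Take $\alpha'$ copies of $(P(A),P(\bar A))$ and $\alpha$ copies of $(P(A'),P(\bar A'))$. Number the cycles on each side modulo $D$. For $1\le i\le\alpha'$ and $1\le j\le\alpha$, use the two cycles numbered $i+j$ to make two transfers:

- one part from the $j$th copy of $P(A')$ to the $i$th copy of $P(A)$;
- one part from the $i$th copy of $P(\bar A)$ to the $j$th copy of $P(\bar A')$.

Each copy uses each cycle at most once, so the orders can be chosen as required.

We obtain $\alpha+\alpha'$ partitions with $\ell$ parts and equally many with $k$ parts. Their total value is at most $(\alpha+\alpha')(f(\mathscr X)+f(\mathscr Y))$, so all the $\ell$-partitions equal $\mathscr Y$. But an inner row in $\bar A\cap\bar A'$ is noncrossing with each of them, a contradiction. □

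To find a near miss we use an ordering in the spirit of $st$-numberings [4]. Let $\beta(v)$ be the number of components of $G-v$ that contain a neighbor of $v$.

**Lemma 4.2** *Partition $\Omega$ into sets $A_0,B_0,U$. Suppose that $G[A_0]$ and $G[B_0]$ together have $r$ components with a neighbor in $U$. Then the vertices of $U$ can be added to $A_0$ one at a time so that each $v$ has step at most $r+\beta(v)+1$.*

*Proof* Write $r=r_A+r_B$ according to the side, and let $A$ be the current set. The *candidates* are the vertices of $U\setminus A$ that have a neighbor in $A$. If there are none, all vertices of $U\setminus A$ are candidates.

Choose a component $K$ of $G[\bar A]$ that contains a candidate. Let $Q=K\cap B_0$ if this is nonempty, and let $Q$ be a single vertex of $K$ otherwise. Add a candidate $v\in K$ at maximum distance from $Q$ in $K$.

At most $r_B+1$ components of $K-v$ meet $Q$. Any other component consists of vertices of $U$ that are farther from $Q$ than $v$ is. It has no neighbor in $A$, so it is a component of $G-v$. Thus $b\le r_B+1+\beta(v)$ in (1).

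At most $r_A$ components of $G[A]$ adjacent to $v$ meet $A_0$. A component disjoint from $A_0$ is started only when no earlier component has a neighbor in $U\setminus A$, so at most one such component is adjacent to $v$. Thus $a\le r_A+1$. □

We use two classical theorems.

- Win [9]: let $d\ge3$. If deleting any vertex set $Q$ from a connected graph leaves at most $(d-2)|Q|+2$ components, then the graph has a spanning tree of maximum degree at most $d$.
- Erdős and Pósa [1]: for $N\ge2$, a graph without $N$ disjoint cycles has $O(N\log N)$ vertices that meet all its cycles.

*Proof of Theorem 3.2* Suppose that $G$ has $N\ge Cs^{3/4}$ disjoint cycles, where $C$ is a large constant. Put $\Delta=\lceil\sqrt s\rceil$ and $D=10(\Delta+3)$.

Choose $Z\subseteq\Omega$ maximizing $c(\bar Z)-\Delta|Z|$. Then $|Z|\le\Delta$. For each component $K$ of $G-Z$ and each $Q\subseteq K$, maximality gives $c(K\setminus Q)\le\Delta|Q|+1$. Hence $\beta(v)\le2\Delta+1$ for $v\notin Z$. By Win's theorem, each such $K$ has a spanning tree of maximum degree at most $\Delta+2$. Let $T$ be the union of these trees.

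Call one of the $N$ cycles *good* if it avoids $Z$ and the $T$-degrees of its vertices sum to at most $\Delta$. At most $\Delta+2s/\Delta\le3\Delta$ cycles are not good, so at least $N/2$ are good. Contract each good cycle to a marked vertex. Every contracted component still has a spanning tree of maximum degree at most $\Delta+2$.

If such a tree has fewer than $10$ marks, keep it whole. Otherwise root it, and repeatedly cut off a deepest subtree with at least $10$ marks. Such a subtree has at most $1+9(\Delta+2)$ marks. Join any final remainder to an adjacent subtree.

After expanding the cycles, we have divided $G-Z$ into connected *patches*, each containing at most $D$ good cycles. Each patch either contains at least $10$ good cycles or is a whole component of $G-Z$. Greedily combine patches into at least $N/(4D)-1$ disjoint groups, each containing between $D$ and $2D$ good cycles.

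Let $T_1$ and $T_2$ be maximal spanning forests of $G-(Z\cap\mathscr X)$ and $G-(Z\cap\mathscr Y)$. Give each $v\notin Z$ the weight $w(v)=1+\deg_{T_1}(v)+\deg_{T_2}(v)$. The total weight is at most $5s$, so the two lightest groups $R_1,R_2$ have weight $O(sD/N)$. For large $C$, this gives $\Delta+w(R_i)<N/2$. Put

$$A_0=(Z\cap\mathscr X)\cup R_1,\qquad B_0=(Z\cap\mathscr Y)\cup R_2.$$

Every component of $G-(Z\cap\mathscr X)$ contains a column, and every good cycle contains at least two. So this graph has at most $\ell-N/2$ components. Deleting $R_1$ adds at most $\sum_{v\in R_1}\deg_{T_1}(v)$ components. Hence

$$\psi(A_0)\le|A_0|+c(\bar A_0)\le\Delta+w(R_1)+\ell-N/2<\ell.$$

Symmetrically $\psi(B_0)<k$, that is, $\psi(\bar B_0)>\ell$.

Consider a component of $G[A_0]$ or $G[B_0]$ with a neighbor outside $A_0\cup B_0$. It either meets $Z$ or contains at least $10$ good cycles. So Lemma 4.2 applies with $r\le\Delta+4D/10$, and leads from $A_0$ to $\bar B_0$ in steps of at most $7\Delta+14\le D$.

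Two consecutive sets on the way satisfy $\psi(A)\le\ell<\psi(A')$. Both contain $R_1$ and avoid $R_2$, which contradicts Lemma 4.1. The second assertion follows from the Erdős–Pósa theorem. □

## 5 Proof of Theorem 3.1

It remains to prove the lower bound. By Lemma 2.1, we may suppose for a contradiction that there are rigid pairs with $\ell=k+1$, at most five leaf rows, and $k$ arbitrarily large. All asymptotic notation refers to this sequence of pairs.

We will show that any such pair resembles the one in Proposition 3.1. Deleting a single row leaves almost $k$ components, and many other rows share three neighbors. Each of these neighbors then needs two leaves.

Every inner row has degree at least $3$. Indeed, a row $x$ of degree $2$ would give the nonstandard set $\mathscr X-x$ with $\psi(\mathscr X-x)=k$.

By Theorem 3.2, there is a set $Z$ of size $o(k)$ such that $F=G-Z$ is a forest. By adding $O(\sqrt k)$ vertices to $Z$, we may assume that $F$ has maximum degree at most $\sqrt k$. Then every vertex outside $Z$ has degree $o(k)$ in $G$, and hence has steps $o(k)$.

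Put $H=Z\cap\mathscr X$ and $W=Z\cap\mathscr Y$. Let $S$ be the set of inner rows outside $Z$, so that $|S|=k-o(k)$. Let $S_1$ consist of the rows of $S$ with $\deg_F\le1$, and $S_2$ of those with $\deg_F=2$.

**Lemma 5.1** *Let $A\subseteq\Omega$ and $R\subseteq S\setminus A$. Suppose that $R\subseteq S_1$, or that $R\subseteq S_2$ and $A\cap W=\emptyset$. Then $\psi(A)\ge k-3|W|$ or $\psi(A\cup R)\le k+1+3|W|$.*

*Proof* Add the rows of $R$ to $A$ one at a time. When $x$ is added, let $a_x$ and $b_x$ count those components in (1), on the two sides, that contain a neighbor of $x$ in $W$. The step of $x$ is at most

$$\deg_F(x)+a_x+b_x-1\le2+(a_x-1)^++(b_x-1)^+.$$

The number of components meeting $W\cap A$ falls by at least $(a_x-1)^+$. The number meeting $W\setminus A$ rises by at least $(b_x-1)^+$. So in any order, these two terms sum to at most $|W|$ over all steps.

Greedily choose $R'\subseteq R$ so that, for each $x\in R\setminus R'$, the neighbors of $x$ in $W\cap A$ lie in one component of $G[A\cup R']$. Then greedily choose $R''\subseteq R\setminus R'$ so that, for each remaining $x$, its neighbors in $W\setminus A$ lie in one component of $G[(\bar A\setminus R)\cup R'']$. Each chosen row joins two components that meet $W$, so $|R'|,|R''|\le|W|$.

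Add $R'$ first and $R''$ last. Each of these two phases raises $\psi$ by at most $3|W|$, and every step between them is at most $2$. If the conclusion failed, the middle phase would start below $k$ and end above $k+1$. Some set containing part but not all of $R$ would then have $\psi\in\{k,k+1\}$. This contradicts Corollary 2.1. □

**Lemma 5.2** *For large $k$, we have $|S_1|\ge k/10$.*

*Proof* Suppose not. The forest $F$ has at most $2k$ edges, so $2|S_2|+3(|S|-|S_1|-|S_2|)\le2k$. Hence $|S_2|\ge0.7k-o(k)$. Since $F$ is a forest, the rows of $S_2$ have at least $|S_2|$ neighbors in $F$. Each of these rows also has a neighbor in $W$.

For $T\subseteq\mathscr Y$ we have $\psi(\mathscr X\cup T)=2k+1-c(\mathscr X\cup T)$. For $T=\mathscr Y\setminus W$, this is at least $|E(F)|\ge1.4k-o(k)$.

Starting from $T=\emptyset$, add columns outside $W$ with positive step until $\psi(\mathscr X\cup T)\ge1.1k$. The process cannot stall. If it did, every remaining column outside $W$ would have all its neighbors in one component, and adding all of them would leave $\psi$ unchanged. At the end, $|T|\le0.1k$ and $\psi(\mathscr X\cup T)\le1.1k+o(k)$.

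Let $A=(\mathscr X\setminus S_2)\cup T$. The quantity $|A|-c(A)$ is monotone in $A$, so

$$|A|-c(A)\le\psi(\mathscr X\cup T)-(\ell-|T|)\le0.2k+o(k).$$

Every component of $G[\bar A]$ either meets $W$ or is a single column with no neighbor in $S_2$. So $c(\bar A)\le|W|+\ell-|S_2|\le0.3k+o(k)$. Thus $\psi(A)\le0.5k+o(k)$, while $\psi(A\cup S_2)\ge1.1k$. This contradicts Lemma 5.1. □

**Lemma 5.3** *For large $k$, there is an inner row $x^*$ with $c(\Omega-x^*)\ge\ell-k/1000$.*

*Proof* Let $\pi=10^{-5}$ and $\eta=\pi^2/100$. Independently put each column of $W$ into $T_0$ with probability $\pi$, into $T_1$ with probability $\pi$, and otherwise into neither. Let $R$ be the set of rows in $S_1$ with neighbors in both $T_0$ and $T_1$. Let $I$ be the set of rows in $S$ whose neighbors all lie in $T_0$ or all lie in $T_1$.

A row of $S_1$ has at least two neighbors in $W$, and a row of $S$ has degree at least three. So $\mathbb E|R|\ge\pi^2k/5$ and $\mathbb E|I|\le2\pi^3k$. Fix an outcome with $|R|-|I|/(20\pi)\ge\pi^2k/10$. Then

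$$|R|\ge10\eta k,\qquad|I|\le20\pi k.$$

Call $Q\subseteq Z$ *big* if $\psi(Q)>k-\eta k$. Let $\varphi(Q)$ count the components of $F$ with no neighbor in $Z\setminus Q$. Since $\psi(Q)\le\varphi(Q)+|Z|$, a big set has $\varphi(Q)\ge k-\eta k-o(k)$.

*Claim 1. If $T_0\subseteq Q\subseteq Z\setminus T_1$, then $Q$ or $Z\setminus Q$ is big.*

Suppose neither is. Add the vertices of $F-R$ to $Q$ one at a time, and let $A$ be the last set with $\psi(A)\le k-\eta k$. If $A$ is the final set, then $\psi(A\cup R)=2k+1-\psi(Z\setminus Q)\ge k+\eta k$.

Otherwise $\psi(A)\ge k-\eta k-o(k)$. Each row of $R$ has neighbors on both sides, so its step is positive. Hence $\psi(A\cup R)\ge k+9\eta k-o(k)$. Both cases contradict Lemma 5.1.

*Claim 2. For every $H'\subseteq H$, at least one of $T_0\cup H'$ and $T_1\cup(H\setminus H')$ is big.*

Suppose neither is. Add the columns of $W\setminus(T_0\cup T_1)$ to $T_0\cup H'$ one at a time. The final set is big by Claim 1. So at some point $Q$ is not big and $Q+y$ is big. By Claim 1, $Z\setminus Q$ is big, and therefore

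$$\varphi(Q+y)+\varphi(Z\setminus Q)\ge2k-2\eta k-o(k).$$

A component of $F$ that meets $R$ is counted by neither term. A component counted by both has no neighbor in $Z-y$, so it has at least two vertices unless it is a leaf row. The left side is therefore at most $(2k+1)-|R|+5$, a contradiction.

We now find $x^*$. Every component of $G-T_0$ contains a row, and the rows of $R$ lie in at most $|T_1|$ components. Thus $\psi(T_0)\le k-|R|+|W|$, and $T_0$ is not big. Likewise $T_1$ is not big, so $T_0\cup H$ is big by Claim 2.

Hence there are $H'\subseteq H$ and $x^*\in H\setminus H'$ such that $T_0\cup H'$ is not big but $Q_0=(T_0\cup H')+x^*$ is big. By Claim 2, $Q_1=T_1\cup(H\setminus H')$ is big too.

A component counted by $\varphi(Q_0)$ or $\varphi(Q_1)$ contains a column, or is a single row of $I$, or is a leaf row. There are at most $\ell+|I|+5$ such components. Since $Q_0\cap Q_1=\{x^*\}$, a component counted by both is a component of $G-x^*$. Therefore

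$$c(\Omega-x^*)\ge\varphi(Q_0)+\varphi(Q_1)-\ell-|I|-5\ge(1-2\eta-20\pi)k-o(k)\ge\ell-k/1000.$$

Finally, $G$ has at most $\ell/3+5$ components, so $x^*$ is not a leaf. □

Let $S^*$ be the set of inner rows other than $x^*$, so $|S^*|\ge k-6$. Let $\Gamma$ be the graph on the columns in which two columns are adjacent if they have a common neighbor in $S^*$. For $T\subseteq\mathscr Y$, define:

- $\rho(T)$, the number of edges in a maximal spanning forest of $\Gamma-T$;
- $i(T)$, the number of rows other than $x^*$ whose neighbors all lie in $T$;
- $n(T)$, the number of rows of $S^*$ with neighbors both in $T$ and outside $T$.

Write $\rho=\rho(\emptyset)=\ell-c(\Omega-x^*)\le k/1000$. The set $W^*$ of columns adjacent to $S^*$ is the set of nonisolated vertices of $\Gamma$, so $|W^*|\le2\rho$.

**Lemma 5.4** *No nonempty $T\subseteq W^*$ satisfies both $n(T)\ge2\rho$ and $\rho(T)\ge\max\{1,\ i(T)+2|T|-2\}$.*

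*Proof* Suppose $T$ does. Choose a set $S_0\subseteq S^*$ of at most $\rho$ rows that supply the edges of a maximal spanning forest of $\Gamma-T$. It is nonempty, since $\rho(T)\ge1$. Let $R$ consist of the rows counted by $n(T)$ that are not in $S_0$. Then $|R|\ge\rho$.

For $A=T+x^*$ we have $c(\bar A)=\ell-|T|-\rho(T)+i(T)$. Hence

$$\ell-\rho=\psi(\{x^*\})\le\psi(A)\le\ell-\rho(T)+i(T)\le\ell-2(|T|-1).$$

Add the rows of $R$ to $A$. Since $S_0$ stays outside, each of them has $b=1$ in (1), so its step is $a\ge1$.

First add rows with $a\ge2$ for as long as there are any. Each reduces the number of components meeting $T$ by $a-1\ge a/2$. So this phase raises $\psi$ by at most $2(|T|-1)$, and ends with $\psi\le\ell$. All later steps equal $1$, and the final value is at least $\ell-\rho+|R|\ge\ell$.

Thus $\psi=\ell$ for a set that contains $x^*$ and avoids $S_0$. This contradicts Corollary 2.1. □

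*Proof of Theorem 3.1* Call a column *heavy* if it has at least $2\rho$ neighbors in $S^*$. We distinguish two cases.

*Case 1: some column is heavy.* Let $y$ be any heavy column. Rows of $S^*$ have degree at least three, so $\rho(\{y\})\ge1$ and $n(\{y\})\ge2\rho$. Lemma 5.4 gives $i(\{y\})>\rho(\{y\})$. Thus **every heavy column is adjacent to at least two leaf rows**. Also $\rho(\{y\})\le4$, because there are at most five leaf rows.

No column of $W^*-y$ is isolated in $\Gamma-y$. Hence $|W^*|\le9$ and $\rho\le8$. Consequently, at least $(k-6)/2^9$ rows of $S^*$ have the same neighborhood. For large $k$, this neighborhood contains three heavy columns. They are adjacent to six distinct leaf rows, a contradiction.

*Case 2: no column is heavy.* Then $|S^*|\le2\rho|W^*|\le4\rho^2$, so $\rho$ is large. Form $T$ by including each column of $W^*$ independently with probability $p=20\rho/|S^*|\le1/40$.

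Assign each row of $S^*$ to one of its neighbors, and let $J$ count the rows assigned to $T$. Then $\mathbb EJ=20\rho$ and $\operatorname{Var}J\le p\cdot2\rho|S^*|=40\rho^2$. By Chebyshev's inequality, $\Pr[J<4\rho]<1/2$.

Let $\xi=2|T|+i(T)+\rho-\rho(T)\ge0$. The difference $\rho-\rho(T)$ is at most the number of edges meeting $T$ in a fixed maximal spanning forest of $\Gamma$. Hence

$$\mathbb E\xi\le4p\rho+(p^3|S^*|+5)+2p\rho=(6p+20p^2)\rho+5\le\rho/4.$$

By Markov's inequality, $\Pr[\xi\ge\rho/2]\le1/2$.

So some $T$ has $J\ge4\rho$ and $\xi<\rho/2$. It satisfies $n(T)\ge J-i(T)\ge2\rho$ and $\rho(T)>i(T)+2|T|$. This contradicts Lemma 5.4. □

## 6 Minimum k-cuts in hypergraphs

In a hypergraph, merging parts never increases the value of a partition. We therefore do not need to hit $k$ and $\ell$ exactly. Let $e(A)$ be the number of edges of $G[A]$, and let $E=e(\Omega)$.

**Lemma 6.1** *Suppose that a hypergraph function witnesses the rigidity of $(\mathscr X,\mathscr Y)$. If $c(\bar A)+e(A)\ge\ell$ and $c(A)+e(\bar A)\ge k$, then $\bar A$ contains no inner row.*

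*Proof* Let $P^+(A)$ consist of the unions of the components of $G[\bar A]$ and the individual cells with both ends in $A$. Define $P^+(\bar A)$ symmetrically.

A hyperedge inside a cell is cut by neither partition. A hyperedge inside a row or a column is cut by at most one. Hence the two values sum to at most $f(\mathscr X)+f(\mathscr Y)$. Merge parts until there are exactly $\ell$ and $k$ of them. The first partition must become $\mathscr Y$, and every row in $\bar A$ is noncrossing with it. □

We use a theorem of Sissokho [8]. Suppose that a family of $q$ positive integers and a family of $r$ positive integers have the same sum $\sigma$, and that no nonempty proper subfamilies of the two have equal sums. Then $qr\le\sigma$.

*Proof of Theorem 3.3* Choose $\mathscr Y$ by Lemma 2.1. Then $q$ and $m$ are the numbers of inner rows and inner columns. Consider two families:

- the numbers $\deg(x)-1$ for the inner rows $x$;
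- the numbers $\deg(y)-1$ for the inner columns $y$, together with the extra number $\ell-k$.

Both have sum $\sigma=E-k$.

Suppose that nonempty proper subfamilies have equal sums. After complementing both, we may assume that the extra number is unused. Let $S$ and $T$ be the corresponding rows and columns, and put $A=(\mathscr X\setminus S)\cup T$. Then $\sum_{v\in A}(\deg(v)-1)=E-k$. Since $e(A)-e(\bar A)=\sum_{v\in A}\deg(v)-E$, we get

$$c(\bar A)+e(A)\ge|\bar A|-e(\bar A)+e(A)=s-E+\sum_{v\in A}(\deg(v)-1)=\ell.$$

Symmetrically, $c(A)+e(\bar A)\ge k$. As $S\subseteq\bar A$, this contradicts Lemma 6.1. Sissokho's theorem now gives $q(m+1)\le\sigma$.

The inner rows are incident with at most $qm$ edges to inner columns and at most $\ell-m$ edges to leaf columns. Therefore

$$q(m+1)\le\sigma\le qm+(\ell-m)-q,$$

which gives $2q+m\le\ell$.

Let $\ell=k+1$. If $m\ge1$, then $q\le k/2$. If $m=0$, then $\mathscr Y$ refines $\mathscr X$, and $q=1\le k/2$. Section 3.1 shows that this is tight.

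Since $qm<E$, it remains to show that $E<7s$. Suppose otherwise. All degrees are less than $s$, so we can divide the rows into sets $R_1,R_2$, each incident with at least $3s$ edges. Add columns to a set $T$ until one of these sets, say $R_1$, has at least $s$ edges to $T$. At that moment $R_2$ has fewer than $2s$ edges to $T$.

For $A=R_1\cup T$, both $e(A)$ and $e(\bar A)$ are at least $s$. Then $G[\bar A]$ contains a cycle, and hence an inner row. This contradicts Lemma 6.1. □

## 7 Concluding remark

We have determined the number of guaranteed noncrossing parts for every $k$ in graphs and hypergraphs, and for all large $k$ in general. For $k\le4$, enlarging the parts as in Sect. 3.2 and applying [7, 3, 5] gives $\kappa(k)=\lceil k/2\rceil$. For $k\ge5$ below the threshold of Theorem 3.1, we have proved only the upper bound. It is natural to ask whether $\kappa(k)=\min\{\lceil k/2\rceil,6\}$ for every $k\ge2$.

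We do not know the best exponent in Theorem 3.2. We also do not know whether, for general submodular functions, one noncrossing part exists throughout the range $k<\ell<2k$, as it does in hypergraphs.
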